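# Passive Runge–Kutta methods for a given convex Hamiltonian: four classical families and Loewner's matrix classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which Runge–Kutta methods preserve the dissipation inequality for all port-Hamiltonian descriptor systems with a given Hamiltonian $H(t,x)$. We assume that $H$ is convex in $x$ and that its Hessian in $x$ is not constant. If some method of order $p$ has this property for small steps and arbitrary bounded stage derivatives, then so does a Gauss, Radau IA, Radau IIA or Lobatto IIIC method of order $p$. The latter needs no step size restriction, as long as its interpolating polynomial stays in the state space. For $H=\frac12x^TQ(t)x$ on $\mathbb R^n$, the four families correspond to four classes of matrix monotone and matrix concave functions. In particular, the $s$-stage Gauss method has the property exactly when $Q$ is matrix decreasing of order $s+1$. If $H$ is not quadratic in $x$, only the orders one and three can occur.

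## 1 Introduction

Port-Hamiltonian descriptor systems (pHDAEs) express the energy balance of a constrained network in the structure of its equations. Mehrmann and Morandin [15] extended this class to arbitrary differentiable Hamiltonians $H(t,x)$, with a *time-flow* term that accounts for the explicit dependence on time. Building on [13], they proved that Gauss collocation has an exact discrete power balance for autonomous quadratic Hamiltonians. This does not cover the energies $\frac12x^TQ(t)x$ of linear time-varying pHDAEs [1], which are no longer quadratic once time is made a state. We therefore ask: for which Hamiltonians is there a passive Runge–Kutta method, and of which order?

The known answers concern two extremes. For a constant inner product, the relevant property is algebraic stability [4, 8]; see [17] for a recent analysis of the resulting dissipation. At the other extreme, no Runge–Kutta method has a discrete energy balance for all Hamiltonians [5], and unconditional contractivity in all norms limits the order to one [18]. In between there are sufficient conditions for particular equations, usually with step size restrictions, such as [3] for moving domains and [11] for entropies. Discrete gradient and Petrov–Galerkin schemes [12, 6] avoid the question by changing the discretization. We are not aware of a classification for an individual time-varying or non-quadratic Hamiltonian.

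We give such a classification for Hamiltonians that are convex in the state and have non-constant Hessian. Whatever the number of stages, no Runge–Kutta method attains an order that the four classical families cannot attain (Theorem 1). For $\frac12x^TQ(t)x$, passivity of these families is equivalent to matrix monotonicity or concavity, in the sense of Loewner and Kraus, of $Q$ or its inverse (Theorem 2). For energies that are not quadratic in the state, only the orders one and three remain (Theorem 3).

Throughout, a method is applied in the given coordinates and its stage inputs are arbitrary. Order means classical order for ODEs. We do not discuss solvability of the stage equations.

Section 2 defines discrete passivity, Section 3 contains the classification, and Section 4 applies it to two power networks.

## 2 Port-Hamiltonian descriptor systems

### 2.1 Formulation

Let $\mathbb I$ be an open interval, let $\mathcal X\subseteq\mathbb R^n$ be open and convex, and put $\mathcal S=\mathbb I\times\mathcal X$. Following [15], a pHDAE with Hamiltonian $H\in\mathcal C^1(\mathcal S,\mathbb R)$ is a system

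$$\begin{bmatrix}E\dot x+r\\-y\end{bmatrix}=(\Gamma-W)\begin{bmatrix}z\\u\end{bmatrix},\tag{1}$$

whose coefficients are continuous on $\mathcal S$ and satisfy $\Gamma=-\Gamma^T$, $W=W^T\ge0$, $E^Tz=\nabla H$ and $z^Tr=\partial_tH$. The matrix $E$ may be rectangular, and $\nabla$ always acts on $x$.

We assume from now on that $H(t,\cdot)$ is convex for every $t$. We say that $H$ has *constant Hessian* if the distribution $\nabla^2H$ is a constant matrix on $\mathcal S$.

### 2.2 Discrete passivity

Consider a real Runge–Kutta tableau $(A,b,c)$ with $\nu$ stages and $\sum b_i=1$. Put

$$\mathcal E(\phi)=\sum_ib_i\phi'(c_i)-\phi(1)+\phi(0).$$

The method has *type* $(p,\sigma)$ if $\mathcal E(\tau^j)=0$ for $j\le p$, while $\kappa:=\mathcal E(\tau^{p+1})$ is nonzero and has sign $\sigma$. As usual we require $c=A\mathbf 1$. We waive this for $p=1$, to admit the one-stage Radau IA method.

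A step with stage derivatives $k_i$ consists of

$$t_i=t_0+c_ih,\quad x_i=x_0+h\sum_ja_{ij}k_j,\quad t_f=t_0+h,\quad x_f=x_0+h\sum_ib_ik_i,$$

where (1) holds at each $(t_i,x_i)$ with $k_i,u_i,y_i$ in place of $\dot x,u,y$. Multiplying by $(z_i,u_i)^T$ gives

$$H(t_f,x_f)-H(t_0,x_0)=h\sum_ib_i\left(y_i^Tu_i-\begin{bmatrix}z_i\\u_i\end{bmatrix}^TW_i\begin{bmatrix}z_i\\u_i\end{bmatrix}\right)-\Delta,\tag{2}$$

with the *defect*

$$\Delta=h\sum_ib_i\big(\partial_tH+k_i^T\nabla H\big)(t_i,x_i)-H(t_f,x_f)+H(t_0,x_0).$$

If $b\ge0$, then $\Delta\ge0$ implies the discrete dissipation inequality

$$H(t_f,x_f)-H(t_0,x_0)\le h\sum_ib_iy_i^Tu_i.$$

For lossless systems the two inequalities coincide.

Every choice of the $k_i$ occurs in a lossless pHDAE with Hamiltonian $H$, namely $\dot x=u^{(1)}$, $\partial_tH=u^{(2)}$, $y=z=(\nabla H,1)$. If $\partial_tH=r^T\nabla H$ for a continuous $r$, one can use instead the ODE

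$$\dot x+r=u,\qquad y=\nabla H.\tag{3}$$

This covers autonomous $H$, and also $H=\frac12x^TQ(t)x$ with $Q>0$, where $r=\frac12Q^{-1}\dot Qx$.

**Definition 1.** A method is *passive for $H$* if, for every compact $\mathcal K\subset\mathcal S$ and every $\bar k>0$, there is $h_0>0$ such that $\Delta\ge0$ whenever $(t_0,x_0)\in\mathcal K$, $\max_i|k_i|\le\bar k$ and $0<h<h_0$.

**Remark 1.** A negative defect produces energy in a closed system. Suppose that the nodes are distinct and that a step of (3) has $\Delta<0$. Add a state $\zeta$ with energy $\frac12\zeta^2$, and close the port by $u=\gamma(t)\zeta$, $\dot\zeta=-\gamma(t)^Ty$. For large $\zeta_0$, the equations $\zeta_i=\zeta_0-h\sum_ja_{ij}y_j^Tu_j/\zeta_j$ have a solution $\zeta_i=\zeta_0+O(\zeta_0^{-1})$, by the contraction principle. Choose $\gamma$ with $\gamma(t_i)=u_i/\zeta_i$. The step then extends to the closed lossless system, whose total energy changes by $-\Delta+O(\zeta_0^{-2})>0$.

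## 3 Time discretization

We write $\mathbb R[t]^n_d$ for the polynomial curves of degree at most $d$, and set

$$[\phi]_j=\frac{\phi^{(j)}(t_0)}{j!},\qquad\phi_h(\tau)=\phi(t_0+\tau h).$$

We use the matrix $M=(b_ia_{ij}+b_ja_{ji}-b_ib_j)_{ij}$ and Butcher's simplifying assumptions, each imposed for $1\le l\le m$:

$$C(m):\ l\sum_ja_{ij}c_j^{l-1}=c_i^l,\qquad D(m):\ l\sum_ib_ic_i^{l-1}a_{ij}=b_j(1-c_j^l).$$

### 3.1 The four classical families

To each type we assign one classical method [8, Section IV.5] and a degree $d$.

| $p$ | $\sigma$ | method | stages | $d$ |
|---|---|---|---|---|
| $2s$ | $-1$ | Gauss | $s$ | $s$ |
| $2s$ | $+1$ | Lobatto IIIC | $s+1$ | $s$ |
| $2s-1$ | $-1$ | Radau IA | $s$ | $s-1$ |
| $2s-1$ | $+1$ | Radau IIA | $s$ | $s$ |

These methods have positive weights. For smooth $\phi$, their quadrature remainders have the form

$$\mathcal E(\phi)=\kappa\,\frac{\phi^{(p+1)}(\theta)}{(p+1)!}\quad\text{for some }\theta\in[0,1].\tag{4}$$

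Each step has an *interpolating polynomial* $\xi\in\mathbb R[t]_d^n$ with $x_i=\xi(t_i)$ and $x_f=\xi(t_f)$. For Gauss and Radau IIA this is the collocation polynomial.

The other two methods satisfy $c_1=0$, $a_{i1}=b_1$ and $C(d)$ [7, Section II.1.4]. For them we define $\xi$ by

$$\dot\xi(t_i)=k_i\quad(i\ge2),\qquad\xi(t_0)=x_0+hb_1\big(k_1-\dot\xi(t_0)\big).\tag{5}$$

The central condition of this paper is

$$\sigma\,\frac{d^{p+1}}{dt^{p+1}}H(t,\xi(t))\ge0\qquad\text{for all }\xi\in\mathbb R[t]_d^n.\tag{6}$$

It is understood in the sense of distributions, on the set where $(t,\xi(t))\in\mathcal S$. It is preserved by mollification and by locally uniform limits.

The next lemma adapts Wanner's proof of B-stability [19].

**Lemma 1.** *If (6) holds, then the classical method of type $(p,\sigma)$ has $\Delta\ge0$ for every step with $(t,\xi(t))\in\mathcal S$ on $[t_0,t_f]$.*

*Proof.* Let $f(t)=H(t,\xi(t))$. By (4), (6) and mollification of $f$, we have $\mathcal E(f_h)\ge0$. For the collocation methods, $\Delta=\mathcal E(f_h)$. For the other two, (5) and $x_1=\xi(t_0)$ give

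$$\Delta=\mathcal E(f_h)+\big(H(t_0,x_0)-H(t_0,x_1)-\nabla H(t_0,x_1)^T(x_0-x_1)\big).$$

The bracket is nonnegative by convexity. ∎

### 3.2 Reduction to the classical families

For an arbitrary method and $w\in\mathbb R^\nu$, define

$$\Lambda_w(\phi)=\sum_ib_i\big(\phi'(c_i)(Aw)_i+\phi(c_i)w_i\big)-\phi(1)\,b^Tw.$$

Then $\Lambda_w(1)=0$, and $D(m)$ states that $\Lambda_w(\tau^l)=0$ for all $w$ and all $l\le m$.

**Lemma 2.** *Let $H$ be smooth, and let a method of type $(p,\sigma)$ satisfy $C(m-1)$ and $D(m-1)$, where $1\le m\le p+1$. Take $\xi\in\mathbb R[t]^n_{m-1}$ with $\xi(t_0)=x_0$, take $v\in\mathbb R^n$, and put*

$$k_i=\dot\xi(t_i)+h^{m-1}w_iv,\qquad f(t)=H(t,\xi(t)),\qquad g(t)=v^T\nabla H(t,\xi(t)).$$

*With $\beta=v^T\nabla^2H(t_0,x_0)v$, we have*

$$\Delta=\kappa[f]_{p+1}h^{p+1}+\Big([g]_m\Lambda_w(\tau^m)+\tfrac\beta2\,w^TMw\Big)h^{2m}+O(h^{p+2}+h^{2m+1}).\tag{7}$$

*Proof.* Let $\Phi(h,\varepsilon)$ be the defect for $hk_i=h\dot\xi(t_i)+\varepsilon w_iv$. By $C(m-1)$ and exactness of the quadrature,

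$$x_i=\xi(t_i)+\varepsilon(Aw)_iv,\qquad x_f=\xi(t_f)+\varepsilon(b^Tw)v.$$

Hence $\Phi$ is smooth near $(0,0)$, and differentiation gives

$$\Phi(h,0)=\mathcal E(f_h),\qquad\partial_\varepsilon\Phi(h,0)=\Lambda_w(g_h),\qquad\partial_\varepsilon^2\Phi(0,0)=\beta\,w^TMw.$$

The first term is $\kappa[f]_{p+1}h^{p+1}+O(h^{p+2})$. By $D(m-1)$, the second is $[g]_m\Lambda_w(\tau^m)h^m+O(h^{m+1})$. Now set $\varepsilon=h^m$. ∎

**Theorem 1** (four families suffice). *Let $H\in\mathcal C^1(\mathcal S,\mathbb R)$ be convex in $x$ with non-constant Hessian. For $p\ge1$ and $\sigma=\pm1$, the following are equivalent.*

1. *Some Runge–Kutta method of type $(p,\sigma)$ is passive for $H$.*
2. *Condition (6) holds.*
3. *The classical method of type $(p,\sigma)$ has $\Delta\ge0$ for every step, of any size, with $(t,\xi(t))\in\mathcal S$ on $[t_0,t_f]$.*

*Moreover, every passive method of type $(p,\sigma)$ has order exactly $p$.*

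*Proof.* Lemma 1 gives 2 ⇒ 3. For bounded $k_i$ we have $\xi=x_0+O(h)$ on $[t_0,t_f]$, so 3 ⇒ 1.

Assume 1. The defect is linear in $H$ and commutes with translations in $(t,x)$. The method is therefore passive for all sufficiently fine mollifications of $H$ on any relatively compact subdomain $\mathbb I'\times\mathcal X'$. These are convex in $x$, and their Hessian is non-constant if the subdomain is large and the mollification is fine. Since (6) passes to the limit, we may assume that $H$ is smooth. Put $\rho=\lfloor p/2\rfloor$.

*Step 1: $M\ge0$.* Apply (7) with $m=1$, choosing $t_0,x_0,v$ with $\beta>0$. The coefficient of $h^2$ is a nonnegative polynomial in $w$ with quadratic part $\frac\beta2w^TMw$. Thus $M\ge0$.

If $b_j=0$, then $M_{jj}=0$, and so $b_ia_{ij}=M_{ij}=0$ for all $i$. Stages of weight zero therefore affect neither the remaining stages nor $x_f$ nor $\Delta$. We delete them.

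*Step 2: $C(\rho)$ and $D(\rho)$ hold.* There is nothing to prove for $p=1$. For $p\ge2$, $C(1)$ is assumed. Furthermore $\mathbf 1^TM\mathbf 1=2b^Tc-1=0$, so $M\mathbf 1=0$, which is $D(1)$.

Let $2\le m\le\rho$, and assume $C(m-1)$ and $D(m-1)$. Since $2m\le p$, the coefficient of $h^{2m}$ in (7) is nonnegative for every $w$. Its linear part must vanish, so

$$[g]_m\,\Lambda_w(\tau^m)=0\qquad\text{for all }t_0,\xi,v,w.$$

Suppose that $[g]_m=0$ for all $t_0,\xi,v$. Replace $\xi$ by $\xi+\lambda(t-t_0)^{m-1}a$ and differentiate at $\lambda=0$. This gives $[v^T\nabla^2H(t,\xi(t))a]_1=0$. The derivative of $\nabla^2H$ thus vanishes in every direction $(1,\dot\xi(t_0))$. These directions span $\mathbb R^{1+n}$, so the Hessian is constant, contrary to the hypothesis. Hence $\Lambda_w(\tau^m)=0$ for all $w$, which proves $D(m)$.

Now let $w_j=mc_j^{m-1}$, so that $b^Tw=1$. From $D(m)$ we get

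$$w^TMw=2\sum_jb_jw_j(1-c_j^m)-1=-\mathcal E(\tau^{2m})=0,\qquad(Mw)_j=b_j\big((Aw)_j-c_j^m\big).$$

Since $M\ge0$, the first identity gives $Mw=0$. The second then gives $C(m)$.

Butcher's theorem [8, Theorem IV.5.1] states that quadrature order $p$, together with $C(\rho)$, $D(\rho)$ and $p\le2\rho+1$, implies order $p$. The order cannot be higher, because $\kappa\ne0$.

*Step 3: curves of degree $\rho$.* Apply (7) with $m=\rho+1$ and $w=0$. Since $2m\ge p+1$, we get $\kappa[f]_{p+1}\ge0$ for all $\xi\in\mathbb R[t]^n_\rho$. This is (6), except in the Radau IIA case, where $d=\rho+1$.

*Step 4: the case $p=2s-1$, $\kappa>0$.* Take $m=s$ and $w_j=sc_j^{s-1}$, and put $\mu=w^TMw\ge0$. Then

$$\Lambda_w(\tau^s)=\frac{1+\mu}2+\frac{1+\kappa}2-1=\frac{\kappa+\mu}2.$$

Apply (7) with $w$ replaced by $\frac{2\kappa}{\kappa+\mu}w$. Dividing the coefficient of $h^{2s}$ by $\kappa$, we obtain

$$[f]_{2s}+[g]_s+\frac{4\kappa\mu}{(\kappa+\mu)^2}\,\frac\beta2\ge0.$$

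Since $\beta\ge0$ and $4\kappa\mu\le(\kappa+\mu)^2$, it follows that

$$0\le[f]_{2s}+[g]_s+\frac\beta2=\big[H\big(t,\xi(t)+(t-t_0)^sv\big)\big]_{2s}.$$

Every curve of degree at most $s$ has this form, so (6) holds. ∎

The use of $\ker M$ in Step 2 is modelled on the theory of algebraically stable methods [8, Section IV.13]. Here the simplifying assumptions are forced by the variation of the Hessian.

We call $p$ *admissible* for $H$ if some method of order exactly $p$ is passive for $H$.

### 3.3 The quadratic Hamiltonian case

Let $F$ be a symmetric $n\times n$ matrix function on $\mathbb I$. For a real symmetric $m\times m$ matrix with spectral decomposition $T=\sum_j\lambda_j\Pi_j$ and spectrum in $\mathbb I$, put

$$F(T)=\sum_j\Pi_j\otimes F(\lambda_j).$$

We call $F$ *$m$-increasing*, *$m$-decreasing* or *$m$-concave* if the map $T\mapsto F(T)$ has that property in the semidefinite order. For $n=1$ these are the classes of Loewner and Kraus. Each property for $m$ implies the same property for $m-1$.

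For $n=1$, parts 1 and 2 of the next lemma are due to Heinävaara [10], following Dobsch, Donoghue and Hansen–Tomiyama [9]. We adapt his divided difference argument to matrix values.

**Lemma 3.** *Let $F\in\mathcal C^1$. With derivatives in the sense of distributions:*

1. *$F$ is $m$-increasing if and only if $(\xi^TF\xi)^{(2m-1)}\ge0$ for all $\xi\in\mathbb R[t]^n_{m-1}$.*
2. *$F$ is $m$-concave if and only if $(\xi^TF\xi)^{(2m)}\le0$ for all $\xi\in\mathbb R[t]^n_{m-1}$.*
3. *If $F>0$, then $F^{-1}$ is $m$-concave if and only if $(\xi^TF\xi)^{(2m)}\ge0$ for all $\xi\in\mathbb R[t]^n_m$.*

*Proof.* We may assume that $F$ is smooth, by mollifying $F$, or $F^{-1}$ for the "only if" direction of part 3.

Let $T=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. By continuity it suffices to treat distinct $\lambda_i$. For $v=(v_1,\dots,v_m)$ with $v_i\in\mathbb R^n$, define through divided differences

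$$L(v)=\sum_{i,j}v_i^TF[\lambda_i,\lambda_j]v_j,\qquad K_l(v)=\sum_{i,j}v_i^TF[\lambda_i,\lambda_l,\lambda_j]v_j.$$

Let $Z$ be symmetric. By the Daleckii–Krein formulas [2, Chapter V], applied to each entry of $F$, the first two derivatives of $v^TF(T+\theta Z)v$ at $\theta=0$ are

$$\sum_{i,j}Z_{ij}\,v_i^TF[\lambda_i,\lambda_j]v_j\qquad\text{and}\qquad2\sum_lK_l\big((Z_{li}v_i)_i\big).$$

Taking $Z\ge0$ of rank one, we see that $F$ is $m$-increasing exactly when $L\ge0$ for all nodes.

If $K_l\le0$ for all nodes and all $l$, then $F$ is $m$-concave. For the converse, let $Z_{ll}=1/\eta$, let $Z_{lj}=Z_{jl}=1$ for $j\ne l$, and let the other entries vanish. Replace $v_l$ by $\eta v_l$. The second derivative is then $2K_l(v)+O(\eta^2)$, so $K_l\le0$.

The curve $\xi=\sum_iv_i\prod_{j\ne i}(t-\lambda_j)$ ranges over $\mathbb R[t]^n_{m-1}$. A factor $t-\lambda$ cancels a node $\lambda$ in a divided difference. Hence $f=\xi^TF\xi$ satisfies

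$$L(v)=f[\lambda_1,\lambda_1,\dots,\lambda_m,\lambda_m],\qquad K_l(v)=f[\lambda_l,\lambda_1,\lambda_1,\dots,\lambda_m,\lambda_m].$$

The mean value theorem for divided differences proves the "if" directions of parts 1 and 2. Letting the nodes coalesce, with $\xi$ fixed, proves the converses.

For part 3, put $G=F^{-1}$, $F_j=[F]_j$ and $G_j=[G]_j$. The stated inequality at $t_0$ means $(F_{i+j})_{i,j=0}^m\ge0$. By part 2, $G$ is $m$-concave exactly when $(G_{i+j})_{i,j=1}^m\le0$ at every $t_0$. The formal Taylor series $\hat F,\hat G$ satisfy the classical inversion identity

$$\hat G(\alpha)\Big(\sum_{i,j\ge0}F_{i+j}\alpha^i\omega^j\Big)\hat G(\omega)=\frac{\alpha\hat G(\omega)-\omega\hat G(\alpha)}{\alpha-\omega}=G_0-\sum_{i,j\ge1}G_{i+j}\alpha^i\omega^j.$$

Thus $(F_{i+j})_{i,j=0}^m$ is congruent to $\operatorname{diag}\big(G_0,-(G_{i+j})_{i,j=1}^m\big)$ by an invertible block triangular matrix. Since $G_0>0$, part 3 follows. ∎

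**Theorem 2** (time-varying quadratic energy). *Let $H=\frac12x^TQ(t)x$ on $\mathbb I\times\mathbb R^n$, where $Q=Q^T\ge0$ is of class $\mathcal C^1$ and not constant. Then:*

| method | order | passive for $H$ if and only if |
|---|---|---|
| Gauss | $2s$ | $Q$ is $(s+1)$-decreasing |
| Lobatto IIIC | $2s$ | $Q$ is $(s+1)$-increasing |
| Radau IA | $2s-1$ | $Q$ is $s$-concave |
| Radau IIA | $2s-1$ | $(Q+\eta I)^{-1}$ is $s$-concave for all $\eta>0$ |

*If $Q>0$, the last condition is equivalent to $s$-concavity of $Q^{-1}$. In each passive case, $\Delta\ge0$ for all steps with $[t_0,t_f]\subset\mathbb I$. If neither condition for a given order holds, then no Runge–Kutta method of that order is passive for $H$.*

*Proof.* Combine Theorem 1 with Lemma 3. For the last row, note that constant positive semidefinite matrices satisfy (6). So (6) holds for $Q$ if and only if it holds for $Q+\eta I$ for all $\eta>0$. ∎

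No family can be omitted. On $(0,\infty)$, the weight $Q=t$ admits exactly the Lobatto IIIC and Radau IA families, while $Q=1/t$ admits exactly the Gauss and Radau IIA families.

We will use the following fact twice. For smooth $g$ and $\gamma>0$, differentiation shows that

$$g\ge0,\quad g''\ge0,\quad gg''\ge(1+\gamma)g'^2\qquad\Longrightarrow\qquad(1+g)^{-\gamma}\text{ is concave}.\tag{8}$$

**Corollary 1.** *Let $H$ be as in Theorem 2.*

1. *Let $\mathbb I=(0,\infty)$ and $Q>0$. If $p\ge2$ is admissible, then so is $p-1$. All orders are admissible if and only if $Q$ or $Q^{-1}$ has the form*
$$F_0+tF_1+\int_{(0,\infty)}\frac{t}{t+\lambda}\,d\mu(\lambda),\tag{9}$$
*with $F_0,F_1\ge0$ and a positive semidefinite matrix measure $\mu$.*
2. *If $\mathbb I=\mathbb R$, no Runge–Kutta method is passive for $H$.*
3. *For every $p\ge1$, there is a positive scalar polynomial $Q$ on a bounded interval whose admissible orders are exactly $1,\dots,p$.*

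*Proof.* Let $Q>0$. Inversion reverses the semidefinite order. Hence $2s$ is admissible exactly when $Q$ or $Q^{-1}$ is $(s+1)$-increasing, and $2s-1$ exactly when one of them is $s$-concave.

On an interval that is unbounded above, every $F>0$ satisfies

$$(s+1)\text{-increasing}\ \Longrightarrow\ s\text{-concave}\ \Longrightarrow\ s\text{-increasing}.\tag{10}$$

To prove this, we may assume that $F$ is smooth. Let $\xi\in\mathbb R[t]^n_{s-1}$, $f=\xi^TF\xi$ and $g=f^{(2s-1)}$. If $F$ is $(s+1)$-increasing, then Lemma 3, applied to the curves $(t-\lambda)\xi$, gives

$$g''\theta^2+2(2s+1)g'\theta+2s(2s+1)g\ge0\qquad\text{for all }\theta\in\mathbb R.$$

So (8) applies with $\gamma=1/(2s)$. A positive concave function on such an interval is nondecreasing. Hence $g'\le0$, which is $s$-concavity. If $F$ is $s$-concave, then $g$ is nonincreasing. It cannot become negative, since $f\ge0$. This proves (10), and with it the first assertion of part 1.

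If all orders are admissible, then one of $F=Q$ and $F=Q^{-1}$ is $m$-increasing for every $m$. Each $v^TFv$ is then a nonnegative operator monotone function on $(0,\infty)$. By Loewner's theorem [16], these are exactly the scalar functions (9), and the representation is unique. By uniqueness, the representing data are quadratic forms in $v$, so polarization gives (9). Conversely, (9) is $m$-increasing for all $m$, so (10) gives all orders.

For part 2, replace $Q$ by $Q+I$, which preserves (6). If some order is admissible, then (10) shows that $Q$ or $Q^{-1}$ is concave on $\mathbb R$. Being positive, it is constant, a contradiction.

For part 3 we use a truncated moment series, as in the gap constructions of [9]. Let $Q=\sum_{j=0}^{p+1}(-t)^j/(j+1)$. For type $(p',\sigma)$, condition (6) reads

$$\sigma\big([Q]_{p'+1-i-j}\big)_{i,j=0}^d\ge0.$$

At $t_0=0$ we have $[Q]_j=\int_0^1(-\theta)^jd\theta$ for $j\le p+1$. For $p'\le p$ and $\sigma=(-1)^{p'+1}$, the matrix is therefore positive definite at $0$, and hence on a small interval.

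For $p'\in\{p+1,p+2\}$, its first diagonal entry vanishes, while its first row contains $\pm[Q]_{p+1}\ne0$. The only exception is $p=1$, $p'=3$, $\sigma=-1$, where the diagonal entry $-[Q]_2$ is negative at $0$. These two orders are thus not admissible. By Theorem 2, admissibility of $p'+2$ implies that of $p'$, so no higher order is admissible. ∎

For example, $Q=t^\alpha$ on $(0,\infty)$ admits all orders if $0<|\alpha|\le1$. It admits none if $|\alpha|>1$, since then neither $Q$ nor $Q^{-1}$ is concave. For the same reason, $e^{\pm t}$ and positive non-constant periodic weights admit no passive method on $(0,\infty)$.

**Remark 2.** The choice of coordinates matters. For $Q>0$, the substitution $\tilde x=Q(t)^{1/2}x$ makes the Hessian constant, and [15] then applies. This requires a factorization of $Q$ and its time derivative.

### 3.4 The non-quadratic Hamiltonian case

**Theorem 3.** *Let $H\in\mathcal C^1(\mathcal S,\mathbb R)$ be convex in $x$. Suppose that, for some $t$, $H(t,\cdot)$ is not a polynomial of degree at most two.*

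1. *Only the orders $1$ and $3$ can be admissible.*
2. *If $\mathcal X=\mathbb R^n$, only the order $1$ can be admissible.*
3. *If $H$ is autonomous and of class $\mathcal C^4$, then the order $3$ is admissible if and only if one of the following holds for all $x\in\mathcal X$ and $v,a\in\mathbb R^n$:*
$$\nabla^4H[v,v,v,v]\le0\qquad\text{(Radau IA)},$$
$$\nabla^4H[v,v,v,v]+6\nabla^3H[v,v,a]+3\nabla^2H[a,a]\ge0\qquad\text{(Radau IIA)}.$$

*Proof.* Part 3 is Theorem 1, with (6) written out for $p=3$. For parts 1 and 2, we assume (6) and derive the contradiction $\nabla^3H=0$. By mollification we may take $H$ smooth.

Let $p\notin\{1,3\}$, and put $\rho=\lfloor p/2\rfloor$ and $e=p+1-2\rho$. Then $1\le e\le\rho\le d$. Consider $f(t)=H(t,\xi(t))$ along

$$\xi=x_0+\big(\lambda(t-t_0)^\rho+\lambda'(t-t_0)^e\big)v,$$

and put $\chi=\nabla^3H(t_0,x_0)[v,v,v]$.

If $\rho=e$, take $\lambda'=0$. Then $[f]_{p+1}$ is a polynomial in $\lambda$ of degree at most three, with cubic coefficient $\chi/6$. It does not change sign, so $\chi=0$.

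If $\rho>e$, then $3\rho>p+1$, so $[f]_{p+1}$ has degree at most two in $\lambda$. The coefficient of $\lambda^2$ is $\frac12\lambda'\chi$ plus a term independent of $\lambda'$. It does not change sign as $\lambda'$ varies, so again $\chi=0$. This proves part 1.

Now let $p=3$ and $\mathcal X=\mathbb R^n$. Put $g(\theta)=\nabla^2H(t_0,x_0+\theta v)[v,v]\ge0$. Insert

$$\xi=x_0+\big(\theta+\lambda(t-t_0)+\tfrac12\alpha\lambda^2(t-t_0)^2\big)v$$

in (6) at $t_0$, divide by $\lambda^4$, and let $\lambda\to\infty$. For $\sigma=-1$ we take $\alpha=0$ and obtain $g''\le0$. For $\sigma=+1$ we obtain $g''+6\alpha g'+3\alpha^2g\ge0$ for all $\alpha$, so $(1+g)^{-2}$ is concave by (8). A nonnegative concave function on $\mathbb R$ is constant. In both cases $g$ is therefore constant, and $\nabla^3H=0$. ∎

For $H=x^\gamma$ on $(0,\infty)$ with $\gamma>1$ and $\gamma\ne2$, the order three is admissible exactly for $\frac32\le\gamma\le3$. Radau IIA serves $\gamma<2$ and Radau IA serves $\gamma>2$. The same range occurs in the work of Langer and Maz'ya [14] on the $L^\gamma$-dissipativity of the fourth derivative on nonnegative functions.

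## 4 Examples

### 4.1 A DC network with a variable capacitor

Consider the circuit of [15, Section 4.1] for $t>0$, with a positive, nondecreasing and non-constant capacitance $C_2(t)$. Its equation $\frac d{dt}(C_2V_2)=-I-I_R$ fits (1), with time-flow $\frac12\dot C_2V_2$ and additional dissipation $\frac12\dot C_2V_2^2$. The energy matrix is

$$Q=\operatorname{diag}(L,C_1,C_2(t),0,0).$$

Condition (6) holds for $Q$ exactly when it holds for the scalar $C_2$.

No Gauss method is passive for this Hamiltonian, because $Q$ is not decreasing. For $C_2=1+t$, every midpoint step has

$$\Delta=-\tfrac h8\,(V_{2,f}-V_{2,0})^2.$$

For the same $C_2$, all Lobatto IIIC and Radau IA methods are passive.

Similar profiles can behave very differently. The function $C_2=2-1/(1+t)$ has the form (9), so it admits every order. The function $C_2=2-e^{-t}$ is concave, but

$$[C_2]_1[C_2]_3-[C_2]_2^2=-e^{-2t_0}/12<0.$$

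This excludes order two. By Corollary 1, it admits only order one.

### 4.2 An AC network

The swing equations on a graph with at least one edge have the Hamiltonian

$$H=\tfrac12\sum_jm_j\omega_j^2-\sum_{\{j,l\}}\gamma_{jl}\cos(\theta_j-\theta_l),\qquad m_j,\gamma_{jl}>0.$$

Let $\mathcal X$ be the region where $|\theta_j-\theta_l|<\pi/2$ on every edge. There $H$ is convex. If $v_j$ denotes the component of $v$ along $\theta_j$, then

$$\nabla^4H[v,v,v,v]=-\sum_{\{j,l\}}\gamma_{jl}\cos(\theta_j-\theta_l)(v_j-v_l)^4\le0.$$

The interpolating polynomial of the two-stage Radau IA method is the segment from $x_1$ to $x_f$. This third-order method therefore satisfies the discrete dissipation inequality for every step with $x_0,x_1,x_f\in\mathcal X$. By Theorem 3, no Runge–Kutta method of order two, or of order at least four, is passive for $H$.

## 5 Conclusions and future works

### 5.1 Conclusions

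For a Hamiltonian that is convex in the state and has non-constant Hessian, the existence of a passive Runge–Kutta method of a given order reduces to the sign condition (6). The condition selects a Gauss, Radau or Lobatto method, and it makes that method passive for large steps as well, within the state space. For time-varying quadratic energies, the admissible orders are determined by the matrix monotonicity and concavity of the weight or its inverse. For non-quadratic energies they are at most three.

### 5.2 Future works

Our results do not cover non-convex Hamiltonians, or energies with constant Hessian and time-dependent lower-order terms. Definition 1 also quantifies over all systems with the given Hamiltonian. A smaller class, such as systems with a fixed sparse port structure, may admit more methods. It would also be interesting to know whether Theorem 1 extends to general linear methods.
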